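# Polynomial-Time Policy Learning for One-Sided Dose Intervals at a Nearly Minimax Rate under Monotone Dose Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether individualized dose intervals can be computed efficiently without losing statistical accuracy. Existing rates for probability dose intervals concern the global minimizer of a nonconvex criterion, whereas the algorithms in use return local solutions. We close this gap for one-sided intervals when the probability of a good outcome is monotone in the dose. Suppose the propensity score is known and at least $1/B$. We give a polynomial-time algorithm whose expected risk is within $O(\sqrt{Bk\log n/n})$ of the best boundary that is linear in $k$ features and stays in the dose range. This rate is minimax up to the logarithm. It requires no smoothness, margin, correct specification, initial estimate or condition on the covariates. For a correctly specified class, known upper and lower bounds on the propensity score suffice, and hold-out tuning adapts to the faster rates available under a margin condition. Some shape restriction is needed: under single crossing alone, no efficient statistical query algorithm exists.

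## 1 INTRODUCTION

Clinical recommendations for a continuous treatment are often ranges, and the right range differs between patients. Chen, Li and Yu (2022) formalized this as the *probability dose interval* (PDI), the set of doses at which a patient has a good outcome with probability at least $\alpha$. They showed that its boundary minimizes a weighted classification risk, so it can be learned without an outcome model.

Their aim was a policy that is both efficiently computable and close to the best in its class at the root-$n$ rate. Their analysis, however, treats two different objects. The rate is proved for the global minimizer of a nonconvex criterion, while the difference-of-convex (DC) algorithm is guaranteed to find only a local solution. The underlying empirical problem is a weighted minimum-disagreement problem for halfspaces, which is NP-hard on worst-case data (Höffgen et al., 1995).

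We show that one algorithm meets both aims when the dose response is monotone, the main case in which one-sided intervals are used. Table 1 compares the sample sizes that suffice to come within $\varepsilon$ of the best linear boundary.

| Method | Sample size | Polynomial time |
|---|---|---|
| Exact empirical risk minimization | $k/\varepsilon^2$ | not known |
| Stochastic gradients with a fixed bandwidth | $k/\varepsilon^3$ | yes |
| Approximately convex optimization | $k^3/\varepsilon^2$ | yes |
| **Theorem 4.1** | $k/\varepsilon^2$ (optimal) | **yes** |

*Table 1: Monotone response and a known propensity score bounded away from zero, with logarithms omitted. The middle rows are what standard analyses give here (Section 2.2).*

The main idea is to give each patient a smoothing bandwidth proportional to the distance between that patient's current boundary and an anchor boundary. The smoothing bias is then a fixed fraction of the anchor's regret, and restarts remove it. An entropy penalty on the fitted doses controls the variance.

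## 2 PROBLEM SETUP

### 2.1 Settings and Assumptions

We observe independent copies $(X_i,A_i,Y_i)$, $i=1,\dots,n$, of covariates, dose and outcome, with $n\ge4$. Doses are rescaled to $[0,1]$ and have conditional density $\pi(a\mid x)$, the generalized propensity score. Fix a threshold $S$ and a level $\alpha\in(0,1)$, and put $Z=\mathbf 1(Y>S)$. Under consistency, positivity and no unmeasured confounding,

$$p(a,x):=P\{Y(a)>S\mid X=x\}=E(Z\mid A=a,X=x).$$

A boundary $f:\mathcal X\to[0,1]$ recommends the interval $[f(x),1]$. Its risk, as defined by Chen, Li and Yu (2022), is

$$
\begin{aligned}
R(f)&=E\left[\frac{\alpha(1-Z)\mathbf 1\{A\ge f(X)\}+(1-\alpha)Z\mathbf 1\{A<f(X)\}}{\pi(A\mid X)}\right]\\
&=R(0)+E\int_0^{f(X)}\{p(a,X)-\alpha\}\,da .
\end{aligned}\tag{1}
$$

We use two conditions.

**(M)** We have $p(a,x)-\alpha=\rho(a,x)m(a,x)$, where $m$ is nondecreasing in $a$, $|m|\le1$, and $1/\Gamma_1\le\rho\le1$.

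**(W)** A known weight function $\omega(a,x)\in[0,B]$, with $B\ge1$, satisfies $1/\Gamma_2\le\omega(a,x)\pi(a\mid x)\le1$.

The algorithm is given $B$ and a number $\Gamma\ge\Gamma_1\Gamma_2$. The leading case is $\Gamma=1$, which means that $p$ is nondecreasing in the dose and $\omega=1/\pi$. Larger values allow departures from monotonicity and incorrect weights.

Under (M), the risk is minimized by $f_{opt}(x)=\inf(\{a:m(a,x)\ge0\}\cup\{1\})$. Write $\mathcal E(f)=R(f)-R(f_{opt})$.

Let $\phi:\mathcal X\to\mathbb R^k$ be any feature map, and let $f_w(x)$ be $\langle w,\phi(x)\rangle$ clipped to $[0,1]$. Our estimator has the form $f_w$. It competes with all linear boundaries that stay in the dose range, namely those indexed by

$$\mathcal W=\{w:\ 0\le\langle w,\phi(X)\rangle\le1\text{ almost surely}\}.$$

The set $\mathcal W$ need not be known. Throughout, $C$ denotes an absolute constant.

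### 2.2 Related work

**Direct methods:** Outcome weighted learning for a single dose is due to Chen, Zeng and Kosorok (2016). For the PDI, Chen, Li and Yu (2022) obtain excess risk $n^{-\delta/(2\delta+d)}$ when the boundary has Besov smoothness $\delta$ in $d$ covariates and the propensity score is estimated at the root-$n$ rate. Park, Chen and Yu (2023) develop a doubly robust loss for two-sided intervals. These rates concern exact minimizers.

**Threshold estimation:** Criterion (1) is a weighted maximum score criterion (Manski, 1975). Rates for exact optimizers, including the margin exponents below, are well understood (Kim and Pollard, 1990; Tsybakov, 2004; Mukherjee et al., 2021). Feng, Ning and Zhao (2022) give an efficient method for a smoothed criterion under smoothness and restricted strong convexity. Diakonikolas et al. (2021) learn correctly specified halfspaces under Tsybakov noise and well-behaved covariate distributions. Theorem 4.1 replaces such conditions by monotonicity in one coordinate.

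**Convex optimization:** For monotone $p$, the population risk (1) is convex, although the empirical risk is not. Smoothing with a common bandwidth $h$ gives bias $h$ and stochastic gradient error $\sqrt{k/(nh)}$, hence the rate $(k/n)^{1/3}$. The annealing method of Belloni et al. (2015) reaches accuracy $\varepsilon$ for an objective within $\varepsilon/k$ of a convex function. Applied to the empirical risk, it needs $\sqrt{k/n}\lesssim\varepsilon/k$.

**Borrowed tools:** We use dual averaging (Nesterov, 2009) with a scalar penalty of a type used in online learning (Ghai et al., 2020; Jacobsen and Cutkosky, 2022). Smoothing by shrinkage toward a center appears in Bubeck, Lee and Eldan (2017), and the distance traveled by the iterates is a tuning device in Carmon and Hinder (2022). Our bandwidth correction is a variant of $\ell_1$ Lewis weights (Cohen and Peng, 2015). The contribution here is the pairing of patient-specific bandwidths with a penalty whose curvature matches their variance.

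## 3 DIRECT POLICY LEARNING IN POLYNOMIAL TIME

### 3.1 Smoothing toward an Anchor

We first motivate the method in the case $\Gamma=1$. Given an anchor boundary $\bar f$ and $\theta\in(0,1)$, consider

$$R_{\bar f}(f)=\frac1\theta\int_{1-\theta}^1R\{\bar f+s(f-\bar f)\}\,ds .$$

By convexity, for any boundaries $f$ and $f^*$,

$$R\{\bar f+(1-\tfrac\theta2)(f-\bar f)\}\le R_{\bar f}(f),\qquad R_{\bar f}(f^*)\le\tfrac\theta2R(\bar f)+(1-\tfrac\theta2)R(f^*).$$

Minimizing $R_{\bar f}$ over a class containing $f^*$ therefore yields a new anchor whose regret against $f^*$ is at most $\theta/2$ times the old one.

For a patient with displacement $u=f(x)-\bar f(x)$, this criterion averages over a dose window of length $\theta|u|$. An unbiased gradient estimate has variance of order $1/|u|$, which is large near the anchor. We therefore penalize each displacement by a function whose second derivative is about $1/|u|$. The Hessian of the penalty then matches the covariance of the gradient, so the squared gradient norm in that geometry averages $O(k)$. The penalty itself is only logarithmically large.

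### 3.2 Algorithm for One-sided PDI

The algorithm has one tuning parameter $\epsilon\ge1/n$. Set

$$\phi_i=\phi(X_i),\qquad K=\{w:0\le\langle w,\phi_i\rangle\le1\text{ for all }i\},\qquad \theta=\frac1{2\Gamma},\qquad J=\lfloor\log_2n\rfloor-1 .$$

Start from $\bar w_0=0$. Epoch $j=1,\dots,J$ has anchor $\bar w=\bar w_{j-1}$ and uses

$$T=2^{j-1},\qquad \epsilon_j=2^{J-j}\epsilon,\qquad \eta=\frac{\theta\epsilon_j}{16Bk},\qquad u_i(w)=\langle w-\bar w,\phi_i\rangle,$$

$$\Psi(w)=\frac1n\sum_{i=1}^n\psi\{u_i(w)\},\qquad \psi(u)=(|u|+\epsilon_j)\log(1+|u|/\epsilon_j)-|u| .$$

Note that $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(|u|+\epsilon_j)$. For $t=1,\dots,T$, perform the following steps.

**Step 1 (fit).** Let $w_t^\circ$ minimize the convex function

$$F_t(w)=\Psi(w)+\eta\sum_{t'<t}g_{t'}\langle w,\phi_{i_{t'}}\rangle$$

over $K$. Compute any $w_t\in K$ with $\max_i|\langle w_t-w_t^\circ,\phi_i\rangle|\le\epsilon_j$.

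**Step 2 (bandwidths).** Initialize $h_i=|u_i(w_t)|+2\epsilon_j$ for all $i$. Define

$$H=\frac1n\sum_i\frac{\phi_i\phi_i^\top}{h_i},\qquad \ell_i=\phi_i^\top H^{+}\phi_i,$$

where $H^+$ is the pseudoinverse. While some $i$ has $4kh_i^2\le\epsilon_j\ell_i$, double that $h_i$ and update $H$ and all the $\ell$'s.

**Step 3 (gradient).** Draw $i=i_t$ uniformly from the indices not yet drawn in any epoch. If $\theta h_i>1$, set $g_t=0$. Otherwise consider the segment

$$a_i(s)=\langle\bar w,\phi_i\rangle+s\,u_i(w_t),\qquad s\in[1-\theta,1].$$

Take the leftmost interval of length $\theta h_i$ in $[0,1]$ that contains this segment. Parametrize it affinely as $b_i(s)$, $s\in[1-\theta,1]$, increasing if $u_i(w_t)\ge0$ and decreasing otherwise. Set

$$g_t=\frac{s\,\omega(A_i,X_i)(Z_i-\alpha)}{\theta h_i}\quad\text{if }A_i=b_i(s)\text{ for some }s,\qquad g_t=0\quad\text{otherwise}.$$

Let $y_t=\bar w+(1-\theta/2)(w_t-\bar w)$. The next anchor $\bar w_j$ is drawn uniformly from $y_1,\dots,y_T$. The output is $\hat f=f_{\bar w_J}$.

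The algorithm solves at most $n/2$ convex programs and runs in polynomial time (Section A.3).

### 3.3 Weights for Continuous Treatment

If $\pi\ge1/B$ is known, take $\omega=1/\pi$. If we know only that $0<\pi_{\min}\le\pi\le\pi_{\max}$, the constant weight $\omega=1/\pi_{\max}$ satisfies (W) with $B=1$ and $\Gamma_2=\pi_{\max}/\pi_{\min}$. Weights fitted on an independent sample are also allowed, and the results then hold conditionally on that sample whenever (W) does.

## 4 THEORETICAL RESULTS

Proofs, and a consequence for two-sided intervals, are in the supplement. Expectations are over the sample and the algorithm's random choices.

### 4.1 Convergence Rate

**Theorem 4.1.** *Assume (M) and (W), and take $\epsilon=\sqrt{\Gamma Bk\log n/n}$. For every feature map and every distribution of $X$,*

$$E\,\mathcal E(\hat f)\le\frac{\Gamma_1(4\Gamma-1)}3\inf_{w\in\mathcal W}\mathcal E(f_w)+C\,\Gamma^{3/2}\sqrt{\frac{Bk\log n}{n}} .$$

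*In particular, if $p$ is nondecreasing in the dose and $\pi\ge1/B$ is known, then the choice $\Gamma=1$ gives*

$$E\,R(\hat f)-\inf_{w\in\mathcal W}R(f_w)\le C\sqrt{\frac{Bk\log n}{n}} .$$

Error in the weights multiplies the approximation error and adds no separate bias term. Thus, when $f_{opt}$ is linear and the dose density has known positive bounds, the root-$n$ rate holds up to the logarithm with no propensity model.

Faster rates are possible under the margin condition of Tsybakov (2004), which here reads as follows.

**(N)** For some $\gamma\in[0,1]$ and $c_0\ge1$, every boundary $f$ satisfies $E|f(X)-f_{opt}(X)|\le c_0\,\mathcal E(f)^\gamma$.

Given $2n$ observations, run the algorithm on the first half for each $\epsilon\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. Let $\tilde f$ be the output that minimizes $\sum_i\omega(A_i,X_i)(Z_i-\alpha)\mathbf 1\{A_i<f(X_i)\}$ on the second half. This procedure does not use $\gamma$ or $c_0$.

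**Theorem 4.2.** *Under (M), (W) and (N), there is a constant $C'$ depending only on $\Gamma,B,c_0$ such that*

$$E\,\mathcal E(\tilde f)\le C'\left\{\inf_{w\in\mathcal W}\mathcal E(f_w)+\Big(\frac{k\log n}{n}\Big)^{1/(2-\gamma)}\right\}.$$

For example, consider the binary response model $Z=\mathbf 1\{A\ge\langle w^*,\phi(X)\rangle+\xi\}$ with $w^*\in\mathcal W$. Suppose that, given $X$, the error $\xi$ is independent of $A$, has $\alpha$-quantile zero, and has a density uniformly bounded below on a fixed neighborhood of zero. Then $|p-\alpha|\ge c|a-f_{opt}|$ for some $c>0$, so (N) holds with $\gamma=1/2$. Under (W), Theorem 4.2 and Jensen's inequality give

$$E|\tilde f(X)-f_{opt}(X)|=O\{(k\log n/n)^{1/3}\}.$$

This is the cube-root rate of maximum score, up to a logarithm, obtained in polynomial time for arbitrary covariates.

The method also applies to kernel classes. Let $\phi$ take values in the unit ball of a separable Hilbert space. Put $\Sigma=E\{\phi(X)\otimes\phi(X)\}$ and $\mathcal N(\lambda)=\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$.

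**Theorem 4.3.** *Assume (M) and (W) with $\Gamma=1$. For $\Lambda\ge1$ and $\epsilon\ge1/n$, the kernel version of the algorithm in Section B.3 runs in polynomial time given the Gram matrix, and*

$$E\,R(\hat f)-\inf_{w\in\mathcal W,\ \|w\|\le\Lambda}R(f_w)\le C\left[\epsilon+\frac{B\{1+\mathcal N(\epsilon/\Lambda^2)\}\log n}{n\epsilon}+\frac\Lambda{\sqrt n}\right].$$

Fix $B$ and $\Lambda$. For a fixed Gaussian kernel on a bounded subset of $\mathbb R^d$, $\mathcal N(\lambda)$ is polylogarithmic in $1/\lambda$, so the rate is root-$n$ up to logarithms. For a Sobolev kernel of order $\delta>d/2$ and a bounded covariate density on a cube, $\mathcal N(\lambda)=O(\lambda^{-d/(2\delta)})$, and the rate is $(\log n/n)^{2\delta/(4\delta+d)}$. We do not claim that this last rate is minimax.

### 4.2 Lower Bounds

A standard Assouad argument shows that the dependence on $k$ and $n$ in Theorems 4.1 and 4.2 is optimal up to logarithms, even with unlimited computation. The case $\gamma=0$ also matches the dependence on $B$ in Theorem 4.1.

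**Theorem 4.4.** *Let $\alpha=1/2$, $\gamma\in[0,1]$, $B\ge1$ and $n\ge Bk$. There is a family of distributions satisfying (M) and (W) with $\Gamma=1$ and (N) with $c_0=8$, in which $f_{opt}$ is linear in $k$ features, such that every estimator has worst-case expected excess risk at least $\frac1{64}(Bk/n)^{1/(2-\gamma)}$.*

Chen, Li and Yu (2022) require only that $p(\cdot,x)$ cross $\alpha$ once, from below. We show that this is insufficient for efficient learning in the statistical query model (Kearns, 1998). In that model an algorithm requests expectations of $[-1,1]$-valued functions of $(X,A,Z)$, and each answer may be wrong by a tolerance $\tau$.

**Theorem 4.5.** *Let $\alpha=1/2$ and $\Gamma_1\ge4$, and let $12\le q\le k$ be integers. There is a family of single-crossing distributions satisfying (M), with $X$ uniform on $\{0,1\}^k$, $A$ uniform and independent of $X$, and $f_{opt}$ linear in $x$, for which the following holds. Suppose an algorithm makes at most $Q$ queries of tolerance $\tau\ge1/\Gamma_1$ and, for every member and all valid answers, achieves excess risk below $2^{-q}/(32q)$ with probability at least $1/2$. Then*

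$$Q/\tau^2\ge\tfrac12(k/q)^{q/4}-2^{q+6}.$$

Take $q=\lceil\log_2k\rceil$ and $\Gamma_1$ arbitrarily large. Under single crossing alone, excess risk $1/(64kq)$ then requires $Q/\tau^2\ge k^{\Omega(\log k)}$. The construction adapts the hard conjunctions of Feldman (2011), which Chen, Koehler, Moitra and Yau (2020) connected to Massart noise.

## 5 CONCLUSION

For linear one-sided dose intervals under monotone dose response and a known propensity score, polynomial-time computation costs at most a logarithmic factor in sample size. This holds for arbitrary covariates and for misspecified classes. When the class is correct, bounds on the propensity score can replace its estimation.

Our guarantees are in expectation, and we have not studied numerical performance. We do not know whether the logarithm can be removed, or whether every convex policy class admits an efficient algorithm at its own minimax rate. Our result for two-sided intervals requires a pilot dose inside the interval.

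---

# Supplementary Material

## A ANALYSIS OF THE ALGORITHM FOR ONE-SIDED PDI

Define

$$e(a,x)=\int_{f_{opt}(x)}^a m(a',x)\,da',\qquad e_w(x)=e(f_w(x),x).$$

As a function of $a$, $e$ is convex and 1-Lipschitz, takes values in $[0,1]$, and has $m(a,x)$ as a subgradient. Write $P$ for integration over a new $X$, $P_U$ for the average over $\{X_i:i\in U\}$, and $P_n$ for the full sample average. By (1), (M) and (W),

$$\mathcal E(f_w)\le Pe_w\le\Gamma_1\mathcal E(f_w),\qquad r:=\omega\pi\rho\in[1/\Gamma,1].\tag{2}$$

Fix $w^*\in\mathcal W$. Almost surely $w^*\in K$. All iterates and anchors also lie in the convex set $K$, so clipping is inactive at the sample points.

Fix an epoch $j$, and let $U_t$ be the set of undrawn indices before step $t$. There are $2^J-1\le n/2$ draws in total, so $|U_t|\ge n/2$. The set $U_t$ is independent of the data.

Let $E_t$ denote expectation given all the covariates and the algorithm's history before $i_t$ is drawn. Under this conditioning $w_t$ and the bandwidths are fixed, and $i_t$ is uniform on $U_t$. Given also $i_t=i$, the pair $(A_i,Z_i)$ has its conditional law given $X_i$, because it has not yet been read.

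### A.1 One epoch

We repeatedly use

$$\ell_i=\max\{\langle v,\phi_i\rangle^2:v^\top Hv\le1\},\tag{3}$$

which holds because $\phi_i$ lies in the range of $H$.

**Lemma A.1.** *Step 2 stops after at most $n\log_2n$ doublings. At that point,*

$$\ell_i\le\frac{4kh_i^2}{\epsilon_j}\ \text{ for all }i,\qquad \frac1n\sum_i\frac{\ell_i}{h_i}\le k,\qquad \frac1n\sum_i\{h_i-|u_i(w_t)|\}\le3\epsilon_j .$$

*Proof.* At every stage, $n^{-1}\sum_i\ell_i/h_i=\operatorname{tr}(H^+H)\le k$.

A doubling decreases $H$, so by (3) it decreases no $\ell_i$. Immediately after $h_i$ is doubled we therefore have $kh_i^2\le\epsilon_j\ell_i$, and this inequality persists. If $\mathcal D$ is the set of indices doubled so far, then

$$\frac1n\sum_{i\in\mathcal D}h_i\le\frac{\epsilon_j}{k}\cdot\frac1n\sum_i\frac{\ell_i}{h_i}\le\epsilon_j .$$

A doubled bandwidth thus never exceeds $n\epsilon_j$. It starts at $2\epsilon_j$ or more, so it is doubled at most $\log_2n$ times.

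The first inequality of the lemma follows from the stopping rule. The third follows from the last display, since $h_i-|u_i(w_t)|=2\epsilon_j$ outside $\mathcal D$. ∎

**Lemma A.2.** *For every $t$,*

$$E_t\big[g_t\langle w_t-w^*,\phi_{i_t}\rangle\big]\ge P_{U_t}\Big[\Gamma^{-1}e_{y_t}-\tfrac\theta2e_{\bar w}-(1-\tfrac\theta2)e_{w^*}\Big]-6\epsilon_j .$$

*Proof.* Condition further on $i_t=i$ and suppress the argument $X_i$. Put $\delta_i=\theta\{h_i-|u_i(w_t)|\}$. We claim that the conditional expectation is at least

$$\Gamma^{-1}e_{y_t}-\tfrac\theta2e_{\bar w}-(1-\tfrac\theta2)e_{w^*}-2\delta_i.\tag{4}$$

If $\theta h_i>1$, then $g_t=0$ and $\delta_i>1-\theta\ge1/2$. So (4) is negative and the claim holds.

Otherwise let $a^*(s)=\langle\bar w,\phi_i\rangle+s\,u_i(w^*)\in[0,1]$, so that $s\langle w_t-w^*,\phi_i\rangle=a_i(s)-a^*(s)$. Since $|b_i'|=h_i$, a change of variables shows that the conditional expectation equals

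$$\frac1\theta\int_{1-\theta}^1r(b_i(s))\,m(b_i(s))\,\{a_i(s)-a^*(s)\}\,ds .$$

The window contains the segment, has the same orientation, and is longer by $\delta_i$. Hence $|b_i(s)-a_i(s)|\le\delta_i$ at both endpoints, and therefore for all $s$. The bound $|m|\le1$, the subgradient inequality and the Lipschitz property give

$$m(b_i)(a_i-a^*)\ge m(b_i)(b_i-a^*)-\delta_i\ge e(a_i)-e(a^*)-2\delta_i .$$

Since $e\ge0$ and $r\in[1/\Gamma,1]$, the integrand is at least $\Gamma^{-1}e(a_i(s))-e(a^*(s))-2\delta_i$.

The mean of $s$ is $1-\theta/2$. By Jensen's inequality, the mean of $e(a_i(s))$ is at least $e_{y_t}$. By convexity, $e(a^*(s))\le(1-s)e_{\bar w}+se_{w^*}$. This proves the claim.

Finally, average over $i\in U_t$. By Lemma A.1 and $|U_t|\ge n/2$, the average of $2\delta_i$ is at most $12\theta\epsilon_j\le6\epsilon_j$. ∎

**Lemma A.3.** *We have*

$$\frac1T\sum_{t=1}^TE\big[g_t\langle w_t-w^*,\phi_{i_t}\rangle\big]\le E\Big[\frac{\Psi(w^*)}{\eta T}\Big]+2\epsilon_j .$$

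*Proof.* The window has length $\theta h_i$, and $\omega\le B$, $\omega\pi\le1$. Therefore

$$|g_t|\le\frac B{\theta h_{i_t}},\qquad E_t|g_t|\le1,\qquad E_t(g_t^2\mid i_t=i)\le\frac B{\theta h_i}.\tag{5}$$

Define $F_{T+1}$ and $w^\circ_{T+1}$ as in Step 1. For a given $t$, put

$$v=w_{t+1}^\circ-w_t^\circ,\qquad v_i=\langle v,\phi_i\rangle,\qquad N=\sqrt{v^\top Hv},\qquad c=2\sqrt{k/\epsilon_j}.$$

By (3) and Lemma A.1, $|v_i|\le\sqrt{\ell_i}\,N\le ch_iN$.

Steps 1 and 2 ensure that $h_i\ge|u_i(w_t^\circ)|+\epsilon_j$. Hence $\psi''\ge1/(h_i+|v_i|)$ between $u_i(w_t^\circ)$ and $u_i(w_{t+1}^\circ)$. First-order optimality of $w_t^\circ$ on $K$ and Taylor's formula now give

$$F_t(w_{t+1}^\circ)-F_t(w_t^\circ)\ge\frac1n\sum_i\frac{v_i^2}{2(h_i+|v_i|)}\ge\frac{N^2}{2(1+cN)}.\tag{6}$$

Let $\beta=\eta|g_t|\sqrt{\ell_{i_t}}$, so that $\eta|g_tv_{i_t}|\le\beta N$. By (5) and the choice of $\eta$, we have $\beta c\le\eta Bc^2/\theta=1/4$. It follows that

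$$\beta N-\frac{N^2}{2(1+cN)}\le\beta^2 .$$

Indeed, if $cN\le1$ the left side is at most $\beta N-N^2/4\le\beta^2$. If $cN>1$ it is at most $\beta N-N/(4c)\le0$. Combining this with (6) yields

$$F_{t+1}(w_{t+1}^\circ)\ge F_t(w_t^\circ)+\eta g_t\langle w_t^\circ,\phi_{i_t}\rangle-\eta^2g_t^2\ell_{i_t}.$$

Sum over $t$, using $F_1(w_1^\circ)=0$ and $F_{T+1}(w_{T+1}^\circ)\le F_{T+1}(w^*)$. We obtain

$$\sum_tg_t\langle w_t^\circ-w^*,\phi_{i_t}\rangle\le\frac{\Psi(w^*)}\eta+\eta\sum_tg_t^2\ell_{i_t}.$$

By (5) and Lemma A.1,

$$\eta E_t(g_t^2\ell_{i_t})\le\frac{\eta B}\theta\cdot\frac2n\sum_i\frac{\ell_i}{h_i}\le\frac{\epsilon_j}8 .$$

Replacing $w_t^\circ$ by $w_t$ costs at most $\epsilon_jE_t|g_t|\le\epsilon_j$ per step. ∎

### A.2 From the sample to the population

**Lemma A.4.** *Let $G(a,x)\in[0,1]$ be 1-Lipschitz in $a$, and put $G_w(x)=G(f_w(x),x)$. Let $U$ be an index set independent of the data with $|U|\ge n/2$. There is an absolute constant $C_0$ such that, with $\nu=C_0k\log n/n$, every $\tau\in(0,1]$ satisfies*

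$$E\sup_{w\in\mathbb R^k}\big\{|P_UG_w-PG_w|-\tau PG_w\big\}\le\nu/\tau .$$

*Proof.* We use two results of Haussler (1992). For a class of $[0,1]$-valued functions, let $\mathcal C(z)$ be its largest $L_1$ covering number at radius $z$ over all probability measures.

First, a class of pseudodimension at most $k$ has $\mathcal C(z)\le(C/z)^{Ck}$ for $z\le1$. This applies to $\{f_w\}$, and the covering bound passes to $\{G_w\}$ by the Lipschitz property.

Second, for $v>0$ and $c\in(0,1)$, conditionally on $U$,

$$\Pr\big\{\exists w:|P_UG_w-PG_w|>c(v+P_UG_w+PG_w)\big\}\le4\,\mathcal C(cv/8)\exp(-c^2v|U|/16).$$

Take $c=\tau/3$ and $v=C_1k\log n/(\tau^2n)$. For a large absolute constant $C_1$, we have $cv/8\ge1/n$, and the right side is at most $1/n$. Outside this event, rearranging gives $|P_UG_w-PG_w|\le\tau PG_w+\tau v/2$ for all $w$. On the event, the supremum is at most one. ∎

Now set

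$$\Delta_j=E\,Pe_{\bar w_j},\qquad \Delta^*=Pe_{w^*},\qquad L_j=E\,P_n|f_{\bar w_j}-f_{w^*}| .$$

All three lie in $[0,1]$, and $\Delta_j=T^{-1}\sum_tE\,Pe_{y_t}$.

For $|u|\le1$ we have $\psi(u)\le|u|\log(1+1/\epsilon_j)\le2|u|\log n$. Also $T\epsilon_j=2^{J-1}\epsilon\ge n\epsilon/8$. Thus

$$E\,\Psi(w^*)\le2L_{j-1}\log n,\qquad \frac1{\eta T}\le\frac{256\,\Gamma Bk}{n\epsilon}.\tag{7}$$

Combine Lemmas A.2 and A.3, multiply by $\Gamma$, and apply Lemma A.4 with $G=e$ and $U=U_t$. Since $\Gamma\theta/2=1/4$, we obtain, for every $\tau\in(0,1]$,

$$(1-\tau)\Delta_j\le(1+\tau)\Big\{\tfrac14\Delta_{j-1}+(\Gamma-\tfrac14)\Delta^*\Big\}+\frac{2\Gamma\nu}\tau+8\Gamma\epsilon_j+\frac{512\,\Gamma^2Bk\log n}{n\epsilon}L_{j-1}.\tag{8}$$

### A.3 Running time

The objective in Step 1 depends only on the vector of fitted values $(\langle w,\phi_i\rangle)_{i\le n}$. This vector ranges over the intersection of $[0,1]^n$ with an explicitly given subspace.

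In these coordinates $F_t$ is strongly convex with modulus $1/\{n(1+\epsilon_j)\}$. Its Lipschitz constant is polynomial in $n$, because $\eta|g_t|\le1$. Since $\epsilon_j\ge1/n$, an objective gap of $1/(4n^3)$ guarantees the accuracy required in Step 1.

The ellipsoid method minimizes such a convex function over a bounded rational polytope to this accuracy in time polynomial in the input size (Grötschel et al., 1988). Step 2 is polynomial by Lemma A.1, and there are at most $n/2$ iterations in total.

## B PROOF OF THEOREMS FOR ONE-SIDED PDI

### B.1 Proof of Theorem 4.1

The claim is trivial if $\nu>1$. Otherwise take $\tau=\sqrt\nu$ in (8). Since $\Delta_j$, $\Delta^*$ and $L_j$ are at most one, the choice of $\epsilon$ gives

$$\Delta_j\le\tfrac14\Delta_{j-1}+(\Gamma-\tfrac14)\Delta^*+4\Gamma\sqrt\nu+8\Gamma\epsilon_j+512\,\Gamma\epsilon .$$

We have $\sum_j4^{j-J}\le4/3$, $\sum_j4^{j-J}\epsilon_j\le2\epsilon$, $4^{-J}\le16/n^2$ and $\sqrt\nu\le C\epsilon$. Iterating yields

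$$\Delta_J\le\frac{4\Gamma-1}3\Delta^*+C\,\Gamma\epsilon .$$

Apply (2) and take the infimum over $w^*\in\mathcal W$. ∎

### B.2 Proof of Theorem 4.2

Put $\zeta=(k\log n/n)^{1/(2-\gamma)}$ and $D=2^{14}\Gamma^2Bc_0$. We may assume $D\zeta\le1$, since the claim is trivial otherwise. Then $\zeta\ge k\log n/n\ge1/n$, and the grid contains some $\epsilon\in[D\zeta,2D\zeta]$. Consider the run with this $\epsilon$.

Apply Lemma A.4 with $G(a,x)=|a-f_{opt}(x)|$ and $\tau=1$. Together with (N), (2) and Jensen's inequality, this gives

$$L_{j-1}\le2c_0\Delta_{j-1}^\gamma+c_0(\Delta^*)^\gamma+\nu .$$

The coefficient of $L_{j-1}$ in (8) is at most $\zeta^{1-\gamma}/(32c_0)$, and $\zeta^{1-\gamma}z^\gamma\le\zeta+z$ for $z\ge0$. Taking $\tau=1/10$ in (8) therefore gives

$$\Delta_j\le\tfrac38\Delta_{j-1}+C\,\Gamma(\Delta^*+\zeta+\epsilon_j).$$

Now $\sum_j(3/8)^{J-j}\epsilon_j\le4\epsilon$ and $(3/8)^J\le4/n$. Hence this candidate has expected excess risk at most $C'\{\mathcal E(f_{w^*})+\zeta\}$.

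It remains to analyze the selection step. Condition on the first half of the data. For each candidate $f$, define

$$V_f=\omega(A,X)(Z-\alpha)\big[\mathbf 1\{A<f(X)\}-\mathbf 1\{A<f_{opt}(X)\}\big],\qquad \mu_f=EV_f .$$

The selected rule minimizes the hold-out mean $\bar V_f$. By (M), (W) and (N),

$$\mathcal E(f)/\Gamma\le\mu_f\le\mathcal E(f),\qquad |V_f|\le B,\qquad EV_f^2\le B\,E|f-f_{opt}|\le Bc_0\Gamma\mu_f^\gamma .$$

There are at most $1+\log_2n$ candidates. By Bernstein's inequality, with probability at least $1-1/n$ they all satisfy

$$|\bar V_f-\mu_f|\le C\sqrt{\frac{Bc_0\Gamma\mu_f^\gamma\log n}n}+\frac{CB\log n}n\le\frac{\mu_f}2+C'\zeta .$$

On this event $\mu_{\tilde f}\le3\min_f\mu_f+4C'\zeta$. Taking expectations, and then the infimum over $w^*$, completes the proof. ∎

### B.3 Proof of Theorem 4.3

Let $\hat\Sigma=n^{-1}\sum_i\phi_i\otimes\phi_i$. Modify the algorithm in four places:

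1. Intersect $K$ with $\{\|w\|\le\Lambda\}$.
2. Add $\|w-\bar w\|^2/(2\Lambda^2)$ to $\Psi$.
3. Add $\Lambda^{-2}I$ to $H$.
4. Replace $k$ by $\hat k=1+\operatorname{tr}\{\hat\Sigma(\hat\Sigma+\epsilon\Lambda^{-2}I)^{-1}\}$.

Projection onto the span of the $\phi_i$ preserves fitted values and increases neither $\|w\|$ nor the distance to an anchor in that span. So all computations take place in at most $n$ dimensions and use only the Gram matrix. Step 1 remains a convex program solvable in polynomial time.

Write $H=H_0+\Lambda^{-2}I$. Since $h_i\ge\epsilon$, we have $H_0\preceq\hat\Sigma/\epsilon$, and therefore

$$\frac1n\sum_i\frac{\ell_i}{h_i}=\operatorname{tr}\{H_0(H_0+\Lambda^{-2}I)^{-1}\}\le\hat k .$$

This trace bound is the only use of the dimension in Lemmas A.1–A.3, and $\hat k$ depends only on the covariates. The middle expression in (6) gains the term $\|v\|^2/(2\Lambda^2)$, so the final bound in (6) holds for the new $H$. All three lemmas thus remain valid.

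Next, $\Psi(w^*)\le2\log n+2$. Concavity of $\Sigma\mapsto\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}$ gives $E\hat k\le1+\mathcal N(\epsilon/\Lambda^2)$. In place of Lemma A.4, symmetrization and the contraction inequality give

$$E\sup_{\|w\|\le\Lambda}|P_{U_t}e_w-Pe_w|\le C\Lambda/\sqrt n .$$

With $\Gamma=1$, the derivation of (8) now yields

$$\Delta_j\le\tfrac14\Delta_{j-1}+\tfrac34\Delta^*+8\epsilon_j+\frac{C\Lambda}{\sqrt n}+\frac{CB\{1+\mathcal N(\epsilon/\Lambda^2)\}\log n}{n\epsilon}.$$

Iterate as in Section B.1. ∎

### B.4 Proof of Theorem 4.4

Let $X$ be uniform on $\{1,\dots,k\}$, and let $\phi(x)$ be the $x$th coordinate vector. Let $\pi$ equal $1/B$ on $[0,\frac12]$ and $2-1/B$ elsewhere. Put

$$\zeta=(Bk/n)^{1/(2-\gamma)},\qquad b=\zeta^\gamma/4,\qquad c=\zeta^{1-\gamma}/4 .$$

For $\sigma\in\{-1,1\}^k$, let $p_\sigma(a,x)-\frac12$ equal $-\frac14$ on $[0,\frac14)$, $\sigma_xc$ on $[\frac14,\frac14+b)$, and $\frac14$ on the rest. These responses are monotone, and every boundary is linear in $\phi$.

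To check (N), split $E|f-f_{opt}|=D_1+D_2$, where $D_1$ counts the doses in the middle interval. Then $\mathcal E(f)=cD_1+D_2/4$ and $D_1\le b$. Hence

$$D_1\le b^{1-\gamma}\{\mathcal E(f)/c\}^\gamma\le4\mathcal E(f)^\gamma,\qquad D_2\le4\mathcal E(f)^\gamma .$$

Changing one sign $\sigma_x$ changes the law of the sample by Kullback–Leibler divergence at most $16nbc^2/(Bk)=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

For any value of $f(x)$, the conditional excess risks at $x$ under the two signs sum to at least $bc$. Averaging over $\sigma$ and $x$, every estimator has expected excess risk at least $bc/4=\zeta/64$. ∎

### B.5 Proof of Theorem 4.5

**Construction.** For $M\subseteq\{1,\dots,k\}$, let $\chi_M(x)=\prod_{i\in M}(2x_i-1)$. These functions are orthonormal. For each set $V$ of size $q$, define

$$f_V(x)=\frac1q\sum_{i\in V}x_i,\qquad I_V(x)=\prod_{i\in V}x_i=2^{-q}\sum_{M\subseteq V}\chi_M(x),\qquad \Xi_V=2^{-q}\sum_{M\subseteq V,\ |M|>q/4}\chi_M .$$

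By Hoeffding's inequality for the binomial distribution, $|\Xi_V-I_V|\le\exp(-q/8)\le1/4$. Call $(1-1/q,1]$ the top strip, and set

$$p_V(a,x)-\tfrac12=\begin{cases}\frac14\{\frac12-\Xi_V(x)\}&\text{on the top strip},\\[2pt] \operatorname{sign}\{a-f_V(x)\}/(4\Gamma_1)&\text{elsewhere},\end{cases}$$

except that $p_V=\frac12$ at $a=f_V(x)$.

We have $f_V=1$ when $I_V=1$, and $f_V\le1-1/q$ otherwise. So $p_V-\frac12$ has the sign of $a-f_V(x)$. This gives single crossing with $f_{opt}=f_V$. Condition (M) holds with $m=\operatorname{sign}(a-f_V)/4$.

**A correlation bound.** Draw $V$ uniformly, and put $\lambda=(q/k)^{q/4}$. Fix a function $G$ with $|G|\le1$ and Fourier coefficients $\hat G(M)$. By Cauchy–Schwarz,

$$\{P(G\Xi_V)\}^2\le2^{-q}\sum_{M\subseteq V,\ |M|>q/4}\hat G(M)^2 .$$

Each $M$ is contained in $V$ with probability at most $(q/k)^{|M|}$. Parseval's identity and Markov's inequality give

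$$\Pr_V\{|P(G\Xi_V)|>z\}\le2^{-q}\lambda/z^2.\tag{9}$$

**Queries.** Let the reference distribution have $p=\frac12+\frac18$ on the top strip and $p=\frac12$ elsewhere. Fix the algorithm's random seed and answer each query with its reference expectation. The resulting queries and output $f$ do not depend on $V$.

For a query $\varphi$, let $G(x)$ be the integral of $\varphi(x,a,1)-\varphi(x,a,0)$ over the top strip, so that $|G|\le2/q\le1$. The true and reference expectations differ by at most

$$\tfrac14|P(G\Xi_V)|+1/(2\Gamma_1).$$

The reference answer is therefore valid unless $|P(G\Xi_V)|>2\tau$. By (9), all answers are valid except on an event of probability at most $Q\lambda/\tau^2$.

**Output.** Let $G_0(x)\in[0,1]$ be the fraction of the top strip that lies below $f(x)$. The excess risk is the integral of the nonnegative function $\{\mathbf 1(a<f)-\mathbf 1(a<f_V)\}(p_V-\frac12)$. Restricting the integral to the top strip gives

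$$\mathcal E(f)\ge\frac1{4q}P\big\{(G_0-I_V)(\tfrac12-\Xi_V)\big\}\ge\frac1{4q}\Big\{\frac{2^{-q}}4-|P(G_0\Xi_V)|\Big\}.$$

By (9) with $z=2^{-q}/8$, this is at least $2^{-q}/(32q)$ except with probability at most $2^{q+6}\lambda$.

Now use the oracle that returns the reference answer whenever it is valid, and the exact answer otherwise. Averaging over $V$ and the seed, success probability $1/2$ requires $\lambda(Q/\tau^2+2^{q+6})\ge1/2$. ∎

## C THEORETICAL RESULTS FOR TWO-SIDED PDI

Following Chen, Li and Yu (2022), we split a two-sided problem at a pilot dose $c(x)$. Suppose $p(\cdot,x)$ is nondecreasing up to a mode and nonincreasing after it. The optimal interval is $\{a:p(a,x)\ge\alpha\}$. The excess risk of another interval is the expected integral of $|p-\alpha|$ over the symmetric difference of the two.

**Corollary C.1.** *Assume this unimodality and (W). Suppose $\phi$ contains an intercept, both optimal endpoints are linear in $\phi$, and a known pilot dose satisfies*

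$$p(c(x),x)-\alpha\ge\{\max_ap(a,x)-\alpha\}/\Gamma_1>0\quad\text{for all }x.$$

*Given $\Gamma\ge\Gamma_1\Gamma_2$, a polynomial-time algorithm returns a two-sided interval with expected excess risk at most $C\,\Gamma^{3/2}\sqrt{Bk\log n/n}$.*

*Proof.* Replace $Z$ by 1 whenever $A>c(X)$, and let $p_L$ be the resulting response probability. Put $m(a,x)=\sup_{a'\le a}p_L(a',x)-\alpha$, which is nondecreasing in $a$.

This function equals $p_L-\alpha$, except possibly at doses above the mode and at most $c(x)$. At those doses the ratio $(p_L-\alpha)/m$ lies in $[1/\Gamma_1,1]$ by assumption. So (M) holds, and the optimal one-sided boundary is the lower endpoint. Theorem 4.1 gives an estimate $\hat f_L$ with no approximation error. The same argument for the reflected dose $1-A$ gives an estimate $\hat f_U$ of the upper endpoint.

Return $[\min(\hat f_L,c),\max(\hat f_U,c)]$. On each side of $c$, its excess risk is at most that of the corresponding one-sided estimate. Adding the two bounds proves the claim. ∎
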